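# Classification of convergent acceptance criteria for simulated annealing without detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider simulated annealing on a finite set with a fixed symmetric irreducible generation matrix. The acceptance probabilities are positive and depend only on the control parameter and on the costs of the current and the candidate configuration. A criterion is called convergent if, for every cost function, the stationary distribution concentrates on the optima as the control parameter tends to zero. Schuur classified such criteria under the hypothesis of detailed balance. We remove that hypothesis. If the neighbourhood graph has diameter at least three, we describe all convergent criteria. For criteria that accept non-deteriorating moves with non-vanishing probability we treat every graph and find exactly six classes, determined by the diameter and by four small induced subgraphs. If in addition only the cost difference matters, five classes remain.

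## 1 Introduction

Acceptance criteria for simulated annealing are usually designed to satisfy detailed balance. For optimization, however, the purpose of the stationary distribution is to concentrate on the optima. Which criteria achieve this when detailed balance is given up? And does the answer depend on the neighbourhood structure?

Schuur [12] classified the cost dependent criteria that yield detailed balance for all symmetric generation matrices, and determined which of them concentrate on the optima. In this paper we fix a single symmetric irreducible generation matrix and require only concentration, for all cost functions. For positive cost dependent criteria we prove the following.

(i) If the neighbourhood graph has diameter at least three, concentration is equivalent to one condition on four cost values. The criteria satisfying it are given by Schuur's formula with an error term, and we determine exactly which error terms are allowed.

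(ii) On the same graphs, the limit is always the uniform distribution on the optima if and only if the criterion is asymptotically equal to a convergent member of Schuur's class.

(iii) Among the criteria that accept non-deteriorating moves with non-vanishing probability, exactly six classes occur as the graph varies. The diameter bound in (i) is sharp for every graph.

For criteria depending on the cost difference the result is particularly simple. Suppose that non-deteriorating moves are always accepted, and that a deterioration $x>0$ is accepted with probability $\exp(-\eta(x)/c)$, where $\eta$ is positive and continuous. Depending on the graph, the admissible $\eta$ are all such functions, the strictly increasing ones, the strictly increasing subadditive ones, the strictly increasing concave ones, or the linear ones.

All results concern stationary distributions. Cooling schedules are not considered.

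Section 2 contains the model, the earlier work and the division of generation matrices into six types. In section 3 we prove (i) and (ii), and in section 4 we prove (iii). Section 5 treats dependence on the cost difference and ends with a characterization of the Metropolis criterion.

## 2 The annealing algorithm at equilibrium

Simulated annealing [9] seeks the minimum $f_{opt}$ of a cost function $f:S\to\mathbb R$ on a finite set $S$ with $|S|\ge2$. We write $S_{opt}$ for the set of optimal configurations.

### 2.1 The Markov model

A *standard generation matrix* is a symmetric irreducible stochastic matrix $G$ on $S$. Unless stated otherwise, it does not depend on the control parameter $c>0$. Its *graph* joins $i$ and $j$, written $i\sim j$, if $i\ne j$ and $G_{ij}>0$.

A (uniformly cost dependent) *criterion* is any function $L:(0,\infty)\times\mathbb R\times\mathbb R\to(0,1]$. No continuity, monotonicity or measurability is assumed. The transition probabilities are

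$$P_{ij}(c)=G_{ij}\,L(c,f(i),f(j))\qquad(i\neq j),$$

with the remaining mass on the diagonal. The chain is irreducible, so it has a unique stationary distribution $q(c)$, which is positive.

We call $L$ *$G$-convergent* if for every cost function

$$\lim_{c\downarrow0}q_i(c)=0\qquad(i\notin S_{opt}).$$

We call it *strongly $G$-convergent* if, in addition, $q_i(c)\to1/|S_{opt}|$ for every cost function and every $i\in S_{opt}$.

Suppressing $c$, put

$$u(x,y)=-\log L(c,x,y)\ge0,\qquad w(x,y)=u(x,y)-u(y,x).$$

For functions $X,Y$ of $c$ we write $X\succ Y$ if $X-Y\to+\infty$ as $c\downarrow0$. All limits and $O$-symbols refer to $c\downarrow0$ with the other variables fixed.

An *$m$-tree* is a map $T:S\setminus\{m\}\to S$ with $i\sim T(i)$ whose iterates lead every state to $m$. We picture it as a set of arrows $i\to T(i)$. Its *weight* is $\prod_{i\ne m}P_{i,T(i)}(c)$. The Markov chain tree theorem ([6], Chapter 6, Lemma 3.1) states that

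$$q_m(c)=\frac1Z\sum_{m\text{-trees }T}\operatorname{weight}(T),\tag{2.1}$$

where $Z$ is the total weight of all trees with all roots.

### 2.2 Acceptance criteria

The criteria of Metropolis [10] and Barker [2] have the form

$$L(c,x,y)=H(c,x,y)\min\Big(1,\frac{\phi(c,y)}{\phi(c,x)}\Big),\tag{2.2}$$

where $\phi>0$, and $H$ takes values in $(0,1]$ and is symmetric in $x,y$. Such criteria go back to Hastings [8]. They satisfy detailed balance with $q_i(c)$ proportional to $\phi(c,f(i))$.

Schuur ([12], Theorem 3.1) proved that, for $|S|\ge3$, detailed balance for all $f$ and all standard $G$ forces (2.2). He also showed that a criterion (2.2) is strongly convergent precisely when

$$\phi(c,y)/\phi(c,x)\to0\qquad(x<y).\tag{2.3}$$

For criteria depending on $y-x$, under measurability and non-degeneracy assumptions, he obtained $\phi(c,x)=\exp(-x/\gamma(c))$ ([12], Theorem 4.1).

Annealing without reversibility has been studied extensively for a given cost function. Anily and Federgruen [1] treat general acceptance probabilities, and Hajek [7] treats the Metropolis criterion under weak reversibility. For transition probabilities of exponential order, the limiting states minimize a virtual energy computed from (2.1); see Trouvé [13] and Catoni [4]. In two-strategy population games, Blume [3] studies which noise processes select the same equilibrium. We know of no earlier description of the criteria that succeed for all cost functions on a given graph.

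Reversing and redirecting arrows in (2.1), as we do below, are standard devices in this literature. The path sum in lemma 4.1 is modelled on Ellison's modified coradius [5].

We say that $L$ *admits descents* if

$$\liminf_{c\downarrow0}L(c,x,y)>0\qquad(y\le x),\tag{2.4}$$

that is, if $u(x,y)=O(1)$ for $y\le x$. The Metropolis and Barker criteria have this property. It is needed only for graphs of diameter at most two; on those graphs we do not classify the criteria that violate it.

### 2.3 Types of generation matrices

Let $\Pi_k$ be the path on $k$ vertices, and let $\Pi_k^+$ be $\Pi_k$ together with one isolated vertex. The *type* of $G$ is the largest $\tau$ for which its graph has the property listed below.

| $\tau$ | property of the graph |
|---|---|
| 1 | no requirement |
| 2 | contains an induced $\Pi_1^+$ |
| 3 | contains an induced $\Pi_2^+$ |
| 4 | contains an induced $\Pi_3^+$ |
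| 5 | contains an induced $\Pi_4$ |
| 6 | has diameter at least 3 |

Both $\Pi_3^+$ and $\Pi_4$ contain an induced $\Pi_2^+$, and shortest paths are induced. Hence every graph of type at least 3 contains an induced $\Pi_2^+$.

All types occur. Type 1 consists of the complete graphs. For $k=1,2,3$, joining a new vertex to all vertices of $\Pi_k^+$ gives a graph of type $k+1$. The 5-cycle has type 5, and hypercubes of dimension at least 3 have type 6.

## 3 Uniform cost dependence: diameter at least three

In this section $L$ is an arbitrary criterion. For a finite sequence of real numbers put

$$W(x_0,\dots,x_n)=\sum_{k=0}^{n-1}w(x_k,x_{k+1}).$$

Kolmogorov's condition for detailed balance, on which [12] is based, reads $W(a,x,y,a)=0$. Its role is taken over by the condition

$$w(a,x)+w(x,y)+w(y,b)\succ0\qquad\text{whenever }b,x,y>a.\tag{3.1}$$

We first show that (3.1) extends to sequences of any length.

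**Lemma 3.1** *If (3.1) holds, then $W(x_0,\dots,x_n)\succ0$ whenever $n\ge1$ and $x_0<\min(x_1,\dots,x_n)$.*

**Proof** For $n=1$ take $x=y=b$ in (3.1). For $n\ge2$ choose

$$x_0=a_1<a_2<\dots<a_{n-1}<\min(x_1,\dots,x_n),\qquad a_n=x_n.$$

Since $w$ is antisymmetric,

$$W(x_0,\dots,x_n)=\sum_{j=1}^{n-1}\big[w(a_j,x_j)+w(x_j,x_{j+1})+w(x_{j+1},a_{j+1})\big].$$

Each bracket tends to $+\infty$ by (3.1). □

Let $m\notin S_{opt}$ and let $T$ be an $m$-tree. Follow $T$ from some optimal state to $m$, and retain the part that starts at the last optimal state visited. This gives distinct states $p_0,\dots,p_n=m$ with $n\ge 1$ and

$$T(p_k)=p_{k+1}\ \ (k<n),\qquad f(p_0)=f_{opt}<f(p_k)\ \ (k\ge1).$$

We call this path a *trunk* of $T$.

**Theorem 3.1** *Let $G$ be a standard generation matrix whose graph has diameter at least 3. For any criterion $L$ the following are equivalent.*

*(i) $L$ is $G$-convergent.*

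*(ii) Condition (3.1) holds.*

*(iii) There are a real function $V(c,x)$, a real function $\varepsilon(c,x,y)$ antisymmetric in $x,y$, and a function $H(c,x,y)\in(0,1]$ symmetric in $x,y$, such that*

$$L(c,x,y)=H(c,x,y)\min\big(1,\,e^{V(c,x)-V(c,y)-\varepsilon(c,x,y)}\big)\tag{3.2}$$

*and, with $c$ suppressed,*

- *(a) $V(y)\succ V(x)$ if $x<y$;*
- *(b) $\varepsilon(x,y)=o\big(V(b)-V(a)\big)$ if $b,x,y>a$;*
- *(c) $\varepsilon(x,y)\ge V(x)-V(x')$ for all sufficiently small $c$, if $y,x'>x$.*

*(iv) $L$ is $G'$-convergent for every standard generation matrix $G'$ on every finite set, even if $G'$ depends on $c$.*

**Proof** (i)⇒(ii). Choose states $o,m$ at distance 3. Give the costs $a,x,y,b$ to the states at distance $0$, $1$, $2$ and at least $3$ from $o$, respectively. Every edge lies within one of these four layers or joins consecutive layers. Hence the vector with values

$$1,\quad e^{-W(a,x)},\quad e^{-W(a,x,y)},\quad e^{-W(a,x,y,b)}$$

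on the four layers satisfies detailed balance for this particular cost function. Therefore

$$q_m(c)/q_o(c)=e^{-W(a,x,y,b)}.\tag{3.3}$$

If $b,x,y>a$, then $o$ is the unique optimum and the left side tends to 0.

(ii)⇒(iv). Let $m\notin S_{opt}$ and let $T$ be an $m$-tree with trunk $p_0,\dots,p_n$. Reversing the arrows of the trunk gives a $p_0$-tree $T'$. By the symmetry of $G'$,

$$\operatorname{weight}(T)=e^{-W(f(p_0),\dots,f(p_n))}\operatorname{weight}(T')\le e^{-W(f(p_0),\dots,f(p_n))}Z.$$

The exponential does not involve $G'$, and it tends to 0 by lemma 3.1. There are only finitely many maps $T$, so $q_m(c)\to0$ by (2.1).

The implication (iv)⇒(i) is trivial.

(ii)⇒(iii). Define $V$, first on the integers and then on $\mathbb R$, by

$$V(0)=0,\qquad V(\lfloor x\rfloor+1)-V(x)=w(x,\lfloor x\rfloor+1).$$

Put

$$\varepsilon(x,y)=w(x,y)-V(y)+V(x),\qquad H(c,x,y)=\max\big(L(c,x,y),L(c,y,x)\big).$$

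Then $L=H\min(1,e^{-w})$, which is (3.2).

For real $x,y$ let $N=\max(\lfloor x\rfloor,\lfloor y\rfloor)+1$, and let $\omega(x,y)$ be the sequence

$$x,\ \lfloor x\rfloor+1,\ \dots,\ N,\ \dots,\ \lfloor y\rfloor+1,\ y,$$

which ascends and then descends through consecutive integers. Its $W$-value is $V(y)-V(x)$. Each entry after the first is greater than $x$ or at least $y$. We apply lemma 3.1 to three kinds of sequences.

For $x<y$, the sequence $\omega(x,y)$ gives (a).

For $y,x'>x$, the step from $x$ to $y$ followed by $\omega(y,x')$ gives $\varepsilon(x,y)+V(x')-V(x)\succ0$, and hence (c).

For $b,x,y>a$, start with $\omega(a,x)$. Then traverse $k$ times the loop formed by the step from $x$ to $y$ and by $\omega(y,x)$. Finish with $\omega(x,b)$. This gives

$$V(b)-V(a)+k\,\varepsilon(x,y)\succ0.$$

Interchanging $x$ and $y$ gives the same relation with $-k$ in place of $k$. As $k\ge1$ is arbitrary, (b) follows.

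(iii)⇒(ii). From (3.2) we get $w(x,y)=V(y)-V(x)+\varepsilon(x,y)$. Given $b,x,y>a$, choose $a<a'<\min(b,x,y)$. By (c), for small $c$,

$$W(a,x,y,b)\ge V(b)-V(a')+\varepsilon(x,y)+\varepsilon(y,b).$$

By (b) the right side is $(1+o(1))(V(b)-V(a'))$, which tends to $+\infty$ by (a). □

The case $\varepsilon\equiv0$, $\phi=e^{-V}$ is Schuur's class (2.2–3). The full class is much larger. For example, take any positive function $\psi$ on $\mathbb R^2$ and put

$$u(x,y)=\psi(x,y)\exp(e^{-x}/c)\quad(y>x),\qquad u(x,y)=0\quad(y\le x).$$

The first term of (3.1) dominates the other two, so this criterion is convergent for every standard $G$. Yet if $x<y<z$ and $\psi(x,y)\ne\psi(x,z)$, then $W(x,y,z,x)$ has the same order as $w(x,y)$. Thus Kolmogorov's condition fails even to leading order.

If the limit is required to be uniform on the optima, Schuur's class reappears, up to factors tending to 1.

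**Theorem 3.2** *Let $G$ be a standard generation matrix whose graph has diameter at least 3. A criterion $L$ is strongly $G$-convergent if and only if there is a criterion $L^\circ$ satisfying (2.2) and (2.3) such that*

$$L(c,x,y)/L^\circ(c,x,y)\to1\qquad(x,y\in\mathbb R).$$

*In that case, for every standard generation matrix and every cost function,*

$$q_i(c)=(1+o(1))\,\frac{\phi(c,f(i))}{\sum_{j}\phi(c,f(j))}.\tag{3.4}$$

**Proof** Suppose $L^\circ$ exists. Replacing $L^\circ$ by $L$ multiplies each tree weight in (2.1) by $1+o(1)$. This gives (3.4), and strong convergence follows from (2.3).

Conversely, let $L$ be strongly $G$-convergent. Use (3.3) with $b=a$ and $x,y>a$. Both $o$ and $m$ are optimal, so $W(a,x,y,a)\to0$. This expression is invariant under cyclic permutations of $(a,x,y)$ and vanishes if two of them coincide. Hence it tends to 0 for all real $a,x,y$.

Put $V(x)=w(0,x)$. Then

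$$w(x,y)-\big(V(y)-V(x)\big)=W(0,x,y,0)\to0.$$

Define $L^\circ$ by (2.2), with $\phi=e^{-V}$ and $H(c,x,y)=\max(L(c,x,y),L(c,y,x))$. Since $L=H\min(1,e^{-w})$, we have $|\log(L/L^\circ)|\le|W(0,x,y,0)|\to0$. Finally, $w(x,y)\succ0$ for $x<y$ by theorem 3.1 and lemma 3.1, which gives (2.3). □

## 4 Uniform cost dependence: arbitrary diameter

Throughout this section $L$ admits descents. We use (2.4) without further mention to replace $u(x,y)$ by $O(1)$ when $y\le x$.

Necessary conditions will come from the following lemma. For a given cost function put

$$\mu(j)=\min_{k\sim j}u(f(j),f(k))\ge0.$$

**Lemma 4.1** *Let $L$ be $G$-convergent and let $f$ have a unique optimum $i_0$. For any path $i_0\sim i_1\sim\dots\sim i_r$ with $i_r\ne i_0$,*

$$\sum_{k=1}^r u(f(i_{k-1}),f(i_k))\ \succ\ \sum_{k=1}^r\mu(i_k).$$

**Proof** For $i\sim j$, stationarity gives

$$q_iP_{ij}\le q_j\sum_{k\neq j}P_{jk}\le q_je^{-\mu(j)}.$$

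Thus $\log(q_i/q_j)\le u(f(i),f(j))-\mu(j)+O(1)$. Sum along the path and use $q_{i_0}/q_{i_r}\to\infty$. □

Consider the following conditions. Each is required for all real $a$ and all $b,x,y,z>a$, subject to the stated restrictions. We write $t^+=\max(t,0)$.

**(C1)** $u(a,x)\succ0$.

**(C2)** $u(a,x)\succ u(b,x)$.

**(C3)** $u(a,x)+u(x,y)\succ u(b,y)$.

**(C4)** Condition (C3) holds, and
$$u(a,x)+\big(u(y,z)-u(y,x)\big)^+\succ u(b,z)\qquad\text{if }y\le x\le z.\tag{4.1}$$

**(C5)** Condition (C3) holds, and
$$u(a,x)\succ\min\{u(b,y)+u(y,x),\ u(b,z)\}\qquad\text{if }b\le y\le x.\tag{4.2}$$

**(C6)** Condition (3.1) holds.

Note that (C3) implies

$$u(a,x)\succ u(b,y)\qquad\text{if }a<b,\ a<y\le x.\tag{4.3}$$

Taking $y=x$ gives (C2), and then $b=x$ gives (C1).

**Theorem 4.1** *Let $G$ be a standard generation matrix of type $\tau$, and let $L$ be a criterion that admits descents. Then $L$ is $G$-convergent if and only if (C$\tau$) holds. Moreover, for criteria that admit descents,*

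$$\mathrm{(C6)}\Rightarrow\mathrm{(C5)}\Rightarrow\mathrm{(C4)}\Rightarrow\mathrm{(C3)}\Rightarrow\mathrm{(C2)}\Rightarrow\mathrm{(C1)},$$

*and none of these implications can be reversed.*

**Proof** The case $\tau=6$ is theorem 3.1. For $\tau\le5$ we prove necessity and then sufficiency. The implications are treated last.

*Necessity.* Let $L$ be $G$-convergent. In each construction below, a state $o$ receives the cost $a$ and is the unique optimum.

*Any type.* Give all other states the cost $x$. Lemma 4.1, applied to one edge at $o$, gives (C1).

It follows that (C2), (C3) and (4.1) hold when $b>x$, $b>y$ and $b>z$, respectively, because their right sides are then bounded. We exclude these cases below.

*Type at least 2.* Take distinct non-adjacent states $o,m$. Give $m$ the cost $b$ and all remaining states the cost $x$. Then $\mu(m)=u(b,x)$. Along a shortest path from $o$ to $m$, the left side in lemma 4.1 is $u(a,x)+O(1)$. This gives (C2).

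*Type at least 3.* Take an edge $\{o,i\}$ and a third state $m$ adjacent to neither end. Name the ends so that a shortest path from $\{o,i\}$ to $m$ starts at $i$. This path avoids $o$ and has at least one interior state.

Give $i$ the cost $x$, give $m$ the cost $b$, and give all remaining states the cost $y$. Then $\mu(m)=u(b,y)$. Along the path $o,i,\dots,m$ the left side in lemma 4.1 is $u(a,x)+u(x,y)+O(1)$. This gives (C3).

*Type 4.* Take an induced path $o,i,j$ and a fourth state $m$ adjacent to none of these. Since the diameter is 2, the states $j$ and $m$ have a common neighbour $v$, which is necessarily a fifth state.

Give $i,j,m$ the costs $x,y,b$, and all remaining states the cost $z$. Then

$$\mu(m)=u(b,z),\qquad\mu(j)=\min\{u(y,x),u(y,z)\}.$$

Lemma 4.1 for the path $o,i,j,v,m$ gives $u(a,x)+u(y,z)\succ\mu(j)+\mu(m)$, which is (4.1).

*Type 5.* Take an induced path $o,i,j,m$. Give $i,j,m$ the costs $x,y,b$, where $b\le y\le x$, and all remaining states the cost $z$. Write $\ell=e^{-u}$, and write $X\lesssim Y$ for $X=O(Y)$.

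In equilibrium the flow into a set equals the flow out of it. Apply this to the sets $\{i\}$, $\{j,m\}$ and $\{m\}$. Since $q_o\to1$, while $\ell(x,y)$ and $\ell(y,b)$ stay away from 0, we obtain

$$\ell(a,x)\lesssim q_i,$$
$$q_i\lesssim q_m\,\ell(b,z)+q_j\big(\ell(y,x)+\ell(y,z)\big),$$
$$q_j\lesssim q_m\big(\ell(b,y)+\ell(b,z)\big).$$

Combining these with $\ell\le1$ and $q_m\to0$ gives

$$u(a,x)\succ\min\{u(b,z),\ u(b,y)+u(y,x),\ u(b,y)+u(y,z)\}.$$

Use this relation with $b$ replaced by a number $a'$ satisfying $a<a'<\min(b,z)$. By (C2) and (C3),

$$u(a',z)\succ u(b,z),\qquad u(a',y)\succ u(b,y),\qquad u(a',y)+u(y,z)\succ u(b,z).$$

Hence (4.2) holds.

*Sufficiency.* We show that (C$\tau$) implies $G$-convergence whenever the type of $G$ is **at most** $\tau$.

Fix $f$, a state $m\notin S_{opt}$, and an $m$-tree $T$ with trunk $p_0,\dots,p_n=m$. Put $x_k=f(p_k)$ and $a=x_0=f_{opt}$, and choose numbers

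$$a<a_1<\dots<a_n<\min(x_1,\dots,x_n).$$

For a set $R$ of arrows, let $U(R)$ be the sum of $u(f(i),f(j))$ over its arrows $i\to j$. Define

$$\Delta=\max\{U(T)-U(T'):\ T'\text{ is a }p_0\text{-tree}\}.$$

Then $\operatorname{weight}(T)/Z=O(e^{-\Delta})$. By (2.1) it suffices to prove $\Delta\succ0$.

All trees $T'$ will be built in the same way. We choose a set $B$ containing $p_0$ and $m$, delete the arrows of $T$ that start in $B$, and insert arrows that lead all of $B$ to $p_0$ within $B$. The result is a $p_0$-tree, because $T$ leads every state into $B$.

*Type 1.* If $m\sim p_0$, take $B=\{p_0,m\}$ with the arrow $m\to p_0$. Then $\Delta\ge u(a,x_1)-O(1)\succ0$ by (C1). This settles type 1. In the remaining cases we may assume $m\not\sim p_0$, so that $n\ge2$.

*Type at most 2.* There is no induced $\Pi_2^+$, so $m\sim p_1$. The arrows $m\to p_1\to p_0$ give

$$\Delta\ge u(a,x_1)-u(x_n,x_1)-O(1)\succ0$$

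by (C2).

*Type at most 3.* Let $j$ be the least index with $p_j\sim m$; then $1\le j<n$. The set $\{p_0,\dots,p_{j-1}\}$ is connected and contains no neighbour of $m$. As there is no induced $\Pi_3^+$, it is a clique. Also $p_j\sim p_0$, for otherwise $j\ge2$ and $p_0,p_{j-1},p_j,m$ would be an induced $\Pi_4$.

The arrows $m\to p_j$ and $p_k\to p_0$ $(1\le k\le j)$ give

$$\Delta\ge\sum_{k<j}u(x_k,x_{k+1})-u(x_n,x_j)-O(1).$$

By (C2) and (C3),

$$u(a,x_1)\succ u(a_1,x_1),\qquad u(a_k,x_k)+u(x_k,x_{k+1})\succ u(a_{k+1},x_{k+1})\quad(1\le k<n).\tag{4.4}$$

Therefore $\sum_{k<j}u(x_k,x_{k+1})\succ u(a_j,x_j)\succ u(x_n,x_j)$, and $\Delta\succ0$.

*Two estimates for types 4 and 5.* For $0\le j\le n$ put $W_j=W(x_0,\dots,x_j)$ and

$$g_j=\sum_{k<j}u(x_k,x_{k+1})-\min_R U(R),$$

where $R$ ranges over the $p_0$-trees of the subgraph induced on $\{p_0,\dots,p_j\}$. Thus $g_0=0$. For $j\ge1$ put

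$$M_j=\max_{0\le k<j}\big(g_k+u(x_k,x_{k+1})\big).$$

Reversing the path shows that $W_j\le g_j$. Taking $B$ to be the trunk shows that $g_n\le\Delta$.

Let $j\ge1$, and let $v$ be a neighbour of $p_j$ that equals $p_0$ or is adjacent to $p_0$. Put $\xi=\max(x_j,f(v))$. We claim that

$$g_j\ge M_j-u(x_j,\xi)-O(1)\qquad\text{if }v\in\{p_0,\dots,p_{j-1}\},\tag{4.5}$$

$$\Delta\ge M_n-u(x_n,\xi)-O(1)\qquad\text{if }j=n.\tag{4.6}$$

To see this, fix $k<j$ and make the following choices.

- On $\{p_0,\dots,p_k\}$ use a tree attaining $g_k$.
- Keep the arrows $p_l\to p_{l+1}$ for $k<l<j$.
- Insert $p_j\to v$.
- If $v\ne p_0$, replace the arrow starting at $v$ by $v\to p_0$.

These arrows lead all of $\{p_0,\dots,p_j,v\}$ to $p_0$. The first two choices save $g_k+u(x_k,x_{k+1})$ compared with the path $p_0\to\dots\to p_j$. Since $u\ge0$, the last two cost at most

$$u(x_j,f(v))+u(f(v),a)=u(x_j,\xi)+O(1).$$

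Maximizing over $k$ proves both estimates.

*Type at most 4.* There is no induced $\Pi_4$, so a shortest path from $p_j$ to $p_0$ within $\{p_0,\dots,p_j\}$ has at most two edges. Put $z_j=\max(x_1,\dots,x_j)$. Then for each $j\ge1$ estimate (4.5) holds with some $\xi=\xi_j\in[x_j,z_j]$.

We prove by induction on $j$ that

$$M_j\succ u(b,y)\qquad\text{whenever }b>a,\ a<y\le z_j.\tag{4.7}$$

Since $M_1=u(a,x_1)$, the case $j=1$ is (4.3). Suppose (4.7) holds for some $j<n$. If $z_{j+1}=z_j$, it holds for $j+1$ because $M_{j+1}\ge M_j$.

Otherwise put $z=x_{j+1}=z_{j+1}>z_j$. Given $b>a$ and $a<y\le z$, choose $a<a'<a''<\min(b,y,x_j)$. Using (4.5), (4.7), (4.1) and (4.3) in turn,

$$\begin{aligned}
M_{j+1}&=\max\{M_j,\ g_j+u(x_j,z)\}\\
&\ge M_j+\big(u(x_j,z)-u(x_j,\xi_j)\big)^+-O(1)\\
&\succ u(a',\xi_j)+\big(u(x_j,z)-u(x_j,\xi_j)\big)^+\\
&\succ u(a'',z)\ \succ\ u(b,y).
\end{aligned}$$

This proves (4.7). Taking $j=n$, $b=x_n$ and $y=\xi_n$, we conclude from (4.5) that $\Delta\ge g_n\succ0$.

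*Type at most 5.* The diameter is at most 2, so (4.6) holds with some $\xi\ge x_n$. Suppose that $\Delta$ is bounded above along a sequence $c\downarrow0$, and take all limits along this sequence. Then

$$W_j\le g_j\le M_n\le u(x_n,\xi)+O(1)\qquad(j<n).\tag{4.8}$$

We prove by induction that

$$W_j\succ u(a_j,x_j)\qquad(1\le j\le n).\tag{4.9}$$

The case $j=1$ follows from (4.4). Suppose (4.9) holds for some $j<n$. If $x_{j+1}\ge x_j$, then $W_{j+1}=W_j+u(x_j,x_{j+1})+O(1)$, and (4.4) completes the step.

If $x_{j+1}<x_j$, then (4.2) gives

$$u(a_j,x_j)\succ\min\{u(a_{j+1},x_{j+1})+u(x_{j+1},x_j),\ u(a_{j+1},\xi)\}.$$

On the other hand, (C2), (4.8) and (4.9) give

$$u(a_{j+1},\xi)\succ u(x_n,\xi)\ge W_j-O(1)\succ u(a_j,x_j).$$

So the minimum is eventually attained by its first entry. Consequently

$$W_{j+1}\ge W_j-u(x_{j+1},x_j)\succ u(a_j,x_j)-u(x_{j+1},x_j)\succ u(a_{j+1},x_{j+1}).$$

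This proves (4.9). But then $\Delta\ge W_n\succ0$ along the sequence, a contradiction. Sufficiency is established.

*The implications.* Condition (C$\tau$) gives convergence for all types at most $\tau$; for $\tau=6$ this is theorem 3.1(iv). Every type occurs, so necessity yields (C$\tau$)⇒(C$(\tau-1)$).

To separate (C5) from (C6), take

$$u(x,y)=e^{-x}/c\quad(y>x),\qquad u(x,y)=0\quad(y\le x).\tag{4.10}$$

Then $u(a,x)\succ u(b,z)$ for all $b,x,z>a$, so (C5) holds. However,

$$W(0,\,1,\,0.2,\,0.1)=(1-e^{-0.2}-e^{-0.1})/c\to-\infty,$$

so (C6) fails. The other four implications are shown to be strict by the examples after corollary 5.1, which rely only on the parts of the theorem already proved. □

The criterion (4.10) is convergent on every graph of diameter at most 2 and on no other graph. Hence the equivalence in theorem 3.1 fails for every standard generation matrix excluded by its hypothesis.

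## 5 Uniform cost difference dependence

Now let $L(c,x,y)=D(c,y-x)$ with $D:(0,\infty)\times\mathbb R\to(0,1]$. Put

$$h(x)=\log\frac{D(c,-x)}{D(c,x)}.$$

Then $h$ is odd and $w(x,y)=h(y-x)$. If $L$ admits descents, then

$$u(x,y)=h\big((y-x)^+\big)+O(1).\tag{5.1}$$

Consider the following conditions, in which $s>0$ and $t,d,r\ge0$.

**(D1)** $h(s)\succ0$.

**(D2)** $h(s)\succ h(r)$ if $r<s$.

**(D3)** $h(s)+h(t)\succ h(r)$ if $r<s+t$.

**(D4)** $h(s+t)+h(t+d)\succ h(t)+h(r)$ if $r<s+t+d$.

**(D5)** There is a function $\gamma(c)>0$ with $\gamma(c)\to0$ such that, for each real $x$,
$$\frac{D(c,x)}{D(c,-x)}=\exp\Big(-\frac{x+o(1)}{\gamma(c)}\Big).$$

The next theorem shows on which graphs the exponential function of [12], Theorem 4.1, is forced asymptotically by convergence alone. Neither detailed balance nor measurability is assumed.

**Theorem 5.1** *Let $G$ be a standard generation matrix of type $\tau$, and let $L(c,x,y)=D(c,y-x)$. If $\tau\le5$, assume that $L$ admits descents.*

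*(a) For $\tau\le4$, $L$ is $G$-convergent if and only if (D$\tau$) holds.*

*(b) For $\tau=5,6$, $L$ is $G$-convergent if and only if (D5) holds.*

**Proof** (a) We translate theorem 4.1 by means of (5.1). With $s=x-a$ and $r=(x-b)^+$, conditions (C1) and (C2) become (D1) and (D2).

Condition (D3) implies (C3) on taking $s=x-a$, $t=(y-x)^+$ and $r=(y-b)^+$. For the converse take $a=0$, $x=s$, $y=s+t$ and $b=s+t-r$.

The case $t=0$ of (D4) is (D3), and the case $t=0$ of (D3) is (D2). So each of (C4) and (D4) implies (C3) and (D2). Under (D2) we have $h(t+d)\ge h(t)$ for small $c$. Hence omitting the positive part in (4.1) changes its left side by $O(1)$. With

$$s=y-a,\quad t=x-y,\quad d=z-x,\quad r=(z-b)^+,$$

condition (4.1) then becomes (D4).

(b) We first show that (C5) implies (C6) for a difference criterion that admits descents. In (4.2) choose $z$ with $z-b>x-a$. Then $u(b,z)\succ u(a,x)$ by (D2), so

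$$u(a,x)\succ u(b,y)+u(y,x)\qquad(a<b\le y\le x).\tag{5.2}$$

Now let $b,x,y>a$ be arbitrary, and choose $a<a'<\min(b,x,y)$. Using (C3) if $x\le y$ and (5.2) if $y<x$, and then (C2), we get

$$w(a,x)+w(x,y)\succ u(a',y)\succ u(b,y)\ge-w(y,b).$$

This is (3.1). By theorems 3.1 and 4.1, it remains to show that (3.1) is equivalent to (D5) for arbitrary $D$.

Under (D5) we have $\gamma(c)\,W(a,x,y,b)\to b-a>0$, so (3.1) holds.

Conversely, assume (3.1). If real numbers $s_1,\dots,s_n$ have positive sum and are arranged in decreasing order, then all their partial sums are positive. So lemma 3.1 gives $\sum_i h(s_i)\succ0$. In particular $h(1)\succ0$.

Let $k$ and $l\ge1$ be integers with $k>lx$. Taking $|k|$ copies of $\operatorname{sign}k$ and $l$ copies of $-x$, we obtain $k\,h(1)\succ l\,h(x)$. Hence $\limsup h(x)/h(1)\le x$. The same bound for $-x$ shows that $h(x)/h(1)\to x$. Thus (D5) holds with $\gamma(c)=1/h(1)$ for small $c$. □

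As an illustration, take the Tsallis–Stariolo criterion [14], whose weak ergodicity is studied in [11]:

$$D(c,x)=(1+\lambda x^+/c)^{-1/\lambda},\qquad\lambda>0.$$

It satisfies (D1), but $h(s)-h(r)$ stays bounded for $0<r<s$. So it is convergent on complete graphs only.

In contrast, $D(c,x)=\exp\big(-x^+/c-(x^+)^2/\sqrt c\big)$ satisfies (D5). It is convergent on every graph, although it is not of the form (2.2).

We end with the family mentioned in the introduction.

**Corollary 5.1** *Let $\eta:(0,\infty)\to(0,\infty)$ be continuous. Let $D(c,x)=\exp(-\eta(x)/c)$ for $x>0$, and $D(c,x)=1$ for $x\le0$. For a standard generation matrix $G$, this criterion is $G$-convergent if and only if $\eta$ satisfies the condition below.*

| type of $G$ | condition on $\eta$ |
|---|---|
| 1 | none |
| 2 | strictly increasing |
| 3 | strictly increasing and subadditive |
| 4 | strictly increasing and concave |
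| 5 or 6 | $\eta(x)=\eta(1)\,x$ |

*In particular, the Metropolis criterion, up to scaling of $c$, is the only $G$-convergent member of this family precisely when the graph of $G$ contains an induced path on four vertices.*

**Proof** Put $\eta(0)=0$, so that $h=\eta/c$ on $[0,\infty)$. Conditions (D1) to (D4) become the corresponding strict inequalities for $\eta$. Condition (D5) becomes $\eta(x)=\eta(1)x$. This settles types 1, 2, 5 and 6.

Conditions (D3) and (D4) both imply strict monotonicity. Letting $r$ increase to its upper bound, they give respectively

$$\eta(s)+\eta(t)\ge\eta(s+t),\qquad\eta(s+t)+\eta(t+d)\ge\eta(t)+\eta(s+t+d).$$

Conversely, these inequalities and strict monotonicity give back (D3) and (D4).

The first inequality is subadditivity. The second, with $d=s$, is midpoint concavity, which implies concavity by continuity. Finally, a positive concave function on $(0,\infty)$ remains concave when extended by $\eta(0)=0$, and therefore satisfies the second inequality. □

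The functions $\eta(x)=1$, $\;x^2$, $\;x+|\sin x|$ and $\sqrt x$ satisfy the conditions for types 1, 2, 3 and 4, respectively, and each violates the next condition in the table. Hence the five classes of this section are distinct, and so are the six classes of theorem 4.1.
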